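# A Short Proof of Error Elimination in Cumulative Knowledge Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cumulative knowledge process, new units of knowledge attach to random earlier units, are sometimes wrong, and sometimes check their nearby ancestors. The main theorem of Brandenberger, Marcussen, Mossel and Sudan (COLT 2024) states that frequent checks of bounded depth eliminate every error. It allows any regular attachment function, any bounded number of parents, and a small rate of adversarial insertions.

We give a one-page proof of error elimination that treats each node separately. It needs no decomposition into components and no martingale convergence. It also widens the range of checking parameters and gives a rate of elimination.

The adversarial clause of the theorem is false as stated. We show that, at any positive insertion rate, an adversary free to choose one parent keeps an error alive almost surely. Our proof covers every other case of the theorem, and also adversaries whose choices have bounded bias.

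## 1. Introduction

When results are built on earlier results, one mistake can spoil everything derived from it. Can a bounded amount of checking per new result stop every mistake from spreading? Ben-Eliezer, Mikulincer, Mossel and Sudan [BEMMS23] showed that it can when knowledge grows as a preferential attachment tree. Brandenberger, Marcussen, Mossel and Sudan [BMMS24] extended the question to general attachment rules, several parents, and adversarial insertions. This paper simplifies the proof of their error elimination theorem and determines the cases in which that theorem holds.

### 1.1 Cumulative Knowledge Processes

A cumulative knowledge process (CKP) grows a directed acyclic graph one node at a time. A new node picks $M$ parents, with probabilities governed by an attachment function $\mathbf a$ of their degrees. It introduces an error with probability $\epsilon$. Along each parent edge, with probability $p$, it searches its ancestors to depth $k$. If it finds an error, the nodes leading to that error are proclaimed false and receive no more children. With probability $q$, the step is instead given to an adversary, who inserts a node with at most $r$ parents. Section 2 has the formal definition.

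### 1.2 Main results

**Definition 1 (Error elimination).** A CKP *eliminates errors* if, almost surely, for every node $u$ that introduces an error, there is a time after which $u$ and all its descendants are proclaimed false.

**Definition 2 (Regular attachment functions).** The function $\mathbf a$ is *$(0,b)$-regular* if $\mathbf a(0)\ge1$ and $0\le \mathbf a(d+1)-\mathbf a(d)\le b$ for all $d\ge0$.

The main theorem of [BMMS24] asserts the following. Given a regular $\mathbf a$, a bounded $M$ and any $r$, there is a $q_0$ such that, for all $q\le q_0$ and $\epsilon<1$, errors are eliminated once $p<1$ and $k$ are large enough. Their informal Theorem 1 permits $q_0=0$. Their formal Theorem 7 claims $q_0>0$ and gives an explicit sufficient inequality, reproduced as (4) below.

**Theorem 1 (Error elimination, informal).** *Let $q=0$ or $r=0$. For every regular $\mathbf a$, bounded $M\ge1$ and $\epsilon<1$, there are $p_0<1$ and $k_0$ such that errors are eliminated for all $p\ge p_0$ and $k\ge k_0$. They are also eliminated whenever the explicit inequality of [BMMS24] holds.*

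The formal versions are Theorem 3 and Corollary 5. They also allow any $r$ and small $q>0$, provided the adversary favors each false node by at most a constant factor over the attachment rule. Some restriction on the adversary is necessary.

**Theorem 2 (Error survival, informal).** *Let $q>0$ and $r\ge1$. Whatever the other parameters, some adversary keeps an error alive forever with probability one.*

The formal version is Theorem 6. Thus we do not prove [BMMS24, Theorem 7] as printed: we refute it when $qr>0$ and prove it in full when $qr=0$.

### 1.3 Related work

**The earlier proofs.** Our potential comes from earlier work. The sum of attachment weight times $2^{\text{depth}}$ is the exponential potential of [BEMMS23]. Measuring depth by the distance to a minimal false node, and charging a new node to its parent edges, are ideas of [BMMS24].

The simplification lies in the analysis. In [BMMS24], the false nodes are partitioned into BFS-components according to the error a search would find first. The proof conditions on the sequence of components met by the new node, estimates the chance of landing near each root, follows how components break up, and recombines the estimates. This is done for a simplified process and then for the general one, and martingale convergence finishes the argument. We replace these steps by one estimate for a single node and linearity of expectation. Statement numbers and comments on correctness refer to the arXiv text of [BMMS24]; we have not compared it with the journal version.

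**Pursuit processes.** A correction chasing an error down a line of descent also appears in the birth-and-assassination and chase-escape processes [AK90, Kor05, Bor08]. We use this picture but none of their results.

**Smoothed adversaries.** Bounding an adversary's distribution by a multiple of a reference distribution is borrowed from smoothed analysis; see [HRS21].

### 1.4 Open problems

**Sublinear adversaries.** The adversary in Theorem 6 inserts a constant fraction of all nodes. How few insertions by time $t$ suffice to keep an error alive?

**Thresholds.** We have not optimized the potential, and our sufficient condition is unlikely to be sharp. What is the smallest checking probability that eliminates errors at a given depth?

### 1.5 Proof sketches

**Proof of Theorem 1 (Error elimination).** A successful search always removes the parent at which it started. So we never need to know which error it found, and components become unnecessary.

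Consider a node $v$ at distance $h$ from an error. If $h<k$, a search started at $v$ removes $v$. If $h\ge k$, a search started at any of the top $k$ nodes of a shortest path to $v$ reduces $h$. In both cases, the expected loss in the term of $v$ exceeds the expected cost of its new children.

**Proof of Theorem 2 (Error survival).** The adversary extends a chain of false nodes at linear speed. Checks can shorten the chain only from its top. Few nodes have much attachment weight just below them, so the top moves at sublinear speed.

## 2. The family of generalized Cumulative Knowledge Processes

We use the model of [BMMS24]. Fix a $(0,b)$-regular function $\mathbf a$, a random integer $M$ with $1\le M\le m$, probabilities $\epsilon,q\in[0,1)$ and $p\in[0,1]$, and integers $r\ge0$ and $k\ge1$.

**Labels.** Each node is labeled CT (conditionally true), CF (conditionally false) or PF (proclaimed false). The CT and CF nodes are called PT (proclaimed true). A node is *False* if it or one of its ancestors was born CF, and *True* otherwise. A node is *minimal false* if it is CF, or if it is CT and has a PF parent. To *mark* a node is to relabel it PF, permanently.

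**Weights.** Edges point from parents to children. At time $t$, a PT node $v$ with $d$ PT children has weight $w_t(v)=\mathbf a(d)$. Parallel edges may be counted with or without multiplicity. Let $Z_t$ be the total weight of the PT nodes.

**Definition 3 (Generalized CKP).** At time $0$ there is one CT node. Each step adds a node $x$ in one of two ways.

1. **Non-adversarial step** (probability $1-q$). Draw $M$. Draw parents $u_1,\dots,u_M$ independently, choosing each PT node $v$ with probability $w_t(v)/Z_t$. Independently, label $x$ CF with probability $\epsilon$ and CT otherwise. Then run the checking procedure.
2. **Adversarial step** (probability $q$). An adversary who knows the history gives $x$ at most $r$ edges from PT nodes and labels it CT or CF. No check is run.

**Definition 4 (Checking procedure).** Each index $i\le M$ has an independent coin showing heads with probability $p$. The indices are processed in order. On heads, inspect $x$ and then search upward from $u_i$, breadth first, to depth $k-1$. When a minimal false node is found, mark it and its descendants in the explored subgraph, including $x$. At that point *Exhaustive BFS* ends the step, *Parent-wise BFS* moves to the next index, and *Complete* continues searching.

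All results below hold for all three mechanisms. By induction, only False nodes are ever marked.

Call a PT node *exposed* if, at the start of the step, it is minimal false or has a minimal false ancestor within distance $k-1$. Call an index $i\le M$ a *hit* if $u_i$ is exposed and its coin shows heads. The elimination proof uses only two properties of checking, both immediate from Definition 4.

- **(C1)** If $x$ is CT and $i$ is the first hit, then $x$ and $u_i$ are marked.
- **(C2)** If $x$ is CF and some coin shows heads, then $x$ is marked.

**Definition 5 (Smooth adversary).** An adversary is *$R$-smooth* if, given any history, the expected number of edges it adds from each False PT node $v$ in its step is at most $R\,w_t(v)/Z_t$.

Its choice of label and of True parents is unrestricted. If $q=0$ or $r=0$, no adversarial edge is ever added, and we take $R=0$.

Finally, let $d_t(v)$ count all edges leaving $v$ at time $t$, regardless of labels. Since $\mathbf a(d)\le\mathbf a(0)+bd$,

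$$Z_t\le\sum_v \mathbf a(d_t(v))\le C(t+1),\qquad C:=\mathbf a(0)+b\max(m,r). \tag{1}$$

We write $\mathcal H_t$ for the history up to time $t$.

## 3. Proof of Error Elimination

**The potential.** Fix a node $u$ that is born CF at time $s$ and is not marked at birth. For $t\ge s$, let $D_t$ be the set of PT nodes among $u$ and its descendants. Once $D_t$ is empty, it stays empty.

A *trail* of $v\in D_t$ is a directed path $v_0,\dots,v_\ell=v$ in $D_t$ with $v_0$ minimal false. One exists: take a path from $u$ to $v$ and keep the part after its last PF node, or the whole path if there is none. Let $h_t(v)$ be the least length $\ell$ of a trail of $v$, and set

$$\varphi_t(v)=w_t(v)\,2^{h_t(v)},\qquad \Phi_t=\sum_{v\in D_t}\varphi_t(v).$$

### 3.1 Error elimination in the generalized CKP

Put $g=b+2\mathbf a(0)$ and

$$\delta=(1-\epsilon)\min\big\{p\,\mathbf a(0)-(1-p)g,\ \ p(k-1)\mathbf a(1)-g\big\}-\epsilon(1-p)(b+\mathbf a(0)). \tag{2}$$

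**Theorem 3 (Error elimination).** *Suppose the adversary is $R$-smooth and $\gamma:=(1-q)\delta-qRg>0$. Then the CKP eliminates errors. Moreover, for $u$ as above and all $t\ge s$,*

$$\mathbf E\{|D_t|\mid\mathcal H_s\}\le\Big(\frac{s+1}{t+1}\Big)^{\gamma/C}. \tag{3}$$

The theorem follows from a one-step estimate.

**Lemma 4.** *Under the hypotheses of Theorem 3, if $D_t\neq\emptyset$ then $\mathbf E\{\Phi_{t+1}\mid\mathcal H_t\}\le(1-\gamma/Z_t)\,\Phi_t$.*

*Proof.* Condition on $\mathcal H_t$ and drop the subscript $t$. For each $v\in D$, fix a shortest trail $v_0,\dots,v_{h(v)}$. If $v$ is not marked in this step, the part of its trail after the last marked node (the whole trail, if none is marked) is again a trail. Hence $h(v)$ cannot increase, and it drops by at least $j+1$ if $v_j$ is marked.

We bound the change in $\Phi$ by assigning a gain or a loss to each $v\in D$.

- **Gain.** Suppose the new node $x$ stays PT. Each edge from $v$ to $x$ adds at most $b$ to $w(v)$. The node $x$ joins $D$ only if it has a parent $v\in D$. Its term is then at most $\mathbf a(0)2^{h(v)+1}$, and equals $\mathbf a(0)$ if $x$ is CF. So it suffices to charge $v$ the amount $g\,2^{h(v)}$ per edge to $x$, or only $(b+\mathbf a(0))2^{h(v)}$ if $x$ is CF.
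- **Loss.** Suppose $x$ is marked. Then no term increases. The term of $v$ disappears if $v$ is marked, and loses at least a fraction $1-2^{-j-1}$ of its value if $v_j$ is marked.

Consider a non-adversarial step. Let $N$ be the first hit, or $N=M$ if there is none, and put $\lambda=\mathbf E\{N\}/Z\ge1/Z$. The event $\{N\ge i\}$ is determined by $M$ and the first $i-1$ parents and coins. Summing over $i$, as in Wald's identity, shows that the expected number of indices $i\le N$ with $u_i=y$ is $\lambda w(y)$ for every PT node $y$. Heads account for a fraction $p$ of this expectation, and tails for a fraction $1-p$. In particular, for exposed $y$, the event

$$H_y=\{\text{there is a hit, and } u_N=y\}$$

has probability $\lambda p\,w(y)$. These events are disjoint. All of this is independent of the label of $x$.

By (C1) and (C2), $x$ can stay PT only if there is no hit. In that case $N=M$, so the counts above include every edge that is charged. We now bound the expected gain minus loss of a single $v\in D$, given the label of $x$.

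1. *$x$ is CT and $h(v)<k$.* Here $v$ is exposed, so it is charged only for edges whose coins show tails. On $H_v$, both $x$ and $v$ are marked, by (C1). Since $w(v)\ge\mathbf a(0)$, the expectation is at most
$$\lambda\varphi(v)\big[(1-p)g-p\,\mathbf a(0)\big].$$

2. *$x$ is CT and $h(v)\ge k$.* The nodes $v_0,\dots,v_{k-1}$ are exposed. Each has a PT child, and so has weight at least $\mathbf a(1)$. On $H_{v_j}$, both $x$ and $v_j$ are marked, by (C1). The expectation is at most
$$\lambda\varphi(v)\Big[g-p\,\mathbf a(1)\sum_{j=0}^{k-1}(1-2^{-j-1})\Big]\le\lambda\varphi(v)\big[g-p(k-1)\mathbf a(1)\big].$$

3. *$x$ is CF.* By (C2), only edges whose coins show tails are charged. The expectation is at most
$$\lambda\varphi(v)(1-p)(b+\mathbf a(0)).$$

Average over the label and sum over $v$. Since $\delta>0$, a non-adversarial step changes $\Phi$ by at most $-\lambda\delta\Phi\le-\delta\Phi/Z$ in expectation. In an adversarial step, smoothness bounds the expected total charge by

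$$\sum_{v\in D}\frac{R\,w(v)}{Z}\,g\,2^{h(v)}=\frac{Rg\,\Phi}{Z}.$$

Weighting these two bounds by $1-q$ and $q$ proves the lemma. ∎

*Proof of Theorem 3 given Lemma 4.* By Lemma 4 and (1),

$$\mathbf E\{\Phi_{t+1}\mid\mathcal H_t\}\le e^{-\gamma/(C(t+1))}\,\Phi_t,$$

and this also holds when $D_t$ is empty. We have $\Phi_s=\mathbf a(0)$, $\Phi_t\ge\mathbf a(0)|D_t|$ and $\sum_{j=s+1}^t1/j\ge\log\frac{t+1}{s+1}$. Iterating therefore gives (3).

It follows that $\mathbf P\{D_t\ne\emptyset\mid\mathcal H_s\}\to0$, so almost surely $D_t$ is eventually empty. A node marked at birth never has descendants. A union bound over the countably many birth times $s$ completes the proof. ∎

### 3.2 The range of parameters

The sufficient condition in [BMMS24, Theorem 7 and Lemma 8] can be written as

$$(1-q)\,\delta_0\ \ge\ q\,\frac{(b+2)(rb+2\mathbf a(0))}{\mathbf a(0)+\mathbf a(1)}, \tag{4}$$

where

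$$\delta_0=(1-\epsilon)\min\Big\{\frac p2-(1-p)g,\ \ \frac p2\big((k-1)\mathbf a(1)+\mathbf a(0)\big)-g\Big\}-\epsilon(1-p)(b+\mathbf a(0)).$$

**Corollary 5.**

1. *Suppose the adversary is $R$-smooth and $qRg<(1-q)(1-\epsilon)\mathbf a(0)$, as is automatic when $q=0$ or $r=0$. Then there is $p_0<1$ such that errors are eliminated for all $p\ge p_0$ and $k\ge k_0:=1+\lceil(b+3\mathbf a(0))/\mathbf a(1)\rceil$.*
2. *If $q=0$ or $r=0$, then (4) implies error elimination.*

*Proof.* For $k\ge k_0$ we have $(k-1)\mathbf a(1)\ge g+\mathbf a(0)$, so the minimum in (2) is its first entry. Then $\delta$ does not depend on $k$ and tends to $(1-\epsilon)\mathbf a(0)$ as $p\to1$. Hence $\gamma>0$ for all $p$ near $1$, which proves the first part.

If (4) holds, then $\delta_0\ge0$, so both entries in its minimum are nonnegative. Since $g\ge\mathbf a(0)+\mathbf a(1)$, the second entry forces $p>0$ and $k\ge3$. Now $\mathbf a(0)>1/2$ and $(k-1)\mathbf a(1)>\mathbf a(0)$, so each entry in (2) strictly exceeds the corresponding entry in $\delta_0$. Thus $\delta>0$, and Theorem 3 applies with $R=0$. ∎

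For example, take $\epsilon=q=0$, $p<1$ and any bounded $M$.

| Attachment | Condition (4) requires | Theorem 3 applies for |
|---|---|---|
| Preferential, $\mathbf a(d)=d+1$ | $k\ge4$ and $p\ge6/7$ | $k\ge3$ and $p>3/4$ |
| Uniform, $\mathbf a(d)=1$ | $k\ge5$ and $p\ge4/5$ | $k\ge4$ and $p>2/3$ |

**Remark 1 (The simple CKP).** The simple CKP starts from one CF node, has $\epsilon=q=0$, and stops when every node is PF. With $g'=b+3\mathbf a(0)\mathbf E\{1/M\}$, Theorem 5 of [BMMS24] gives elimination for it when

$$k\ge2,\qquad (1-p)g'\le\tfrac23p,\qquad g'\le\tfrac23p\big((k-1)\mathbf a(1)+\mathbf a(0)\big).$$

This also follows from our proof, with base $3$ in place of $2$. Every parent now lies in $D$, so, as in [BMMS24], the term of $x$ can be shared equally among its $M$ edges. The charge per edge from $v$ becomes $(b+3\mathbf a(0)/M)3^{h(v)}$.

Since $\mathbf E\{N\mid M\}$ is nondecreasing in $M$ and $1/M$ is decreasing, their covariance is nonpositive. That is, $\mathbf E\{N/M\}\le\mathbf E\{N\}\mathbf E\{1/M\}$, so $g'$ replaces $g$ in cases 1 and 2. Also $\sum_{j<k}(1-3^{-j-1})\ge k-\frac12$. Errors are therefore eliminated if $(1-p)g'<p\,\mathbf a(0)$ and $g'<p(k-\frac12)\mathbf a(1)$. The displayed conditions imply both inequalities, because $\frac23k<k-\frac12$ for $k\ge2$.

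## 4. Proof of Error Survival

This section shows that the case left out of Theorem 1 is false. It is not used in Section 3.

**Theorem 6 (Error survival).** *Let $q>0$ and $r\ge1$, with all other parameters as in Section 2. There is an adversary for which, almost surely, some node born CF has at least $(q/2-o(1))\,T$ PT descendants at time $T$, as $T\to\infty$.*

*Proof.* **The strategy.** The adversary alternates between two moves.

- A *padding move* adds a CT child to the initial node.
- A *chain move* adds a CT child to the last node of the current chain. If there is no PT chain node, it instead starts a new chain with a CF child of the initial node.

Every adversarial node has exactly one parent. The initial node and the padding nodes are True, so they are never marked. By the law of large numbers, almost surely $Z_t\ge qt/3$ for all large $t$, and $(q/2+o(1))T$ chain nodes are created by time $T$. We will show that only $o(T)$ of these are marked.

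**The front.** At all times, the PT chain nodes form a final segment of the current chain, so the strategy is legal. To see this, assume it holds, and call the first node of the segment the *front*. The front is the only minimal false chain node. The ancestors of a chain node are the earlier nodes of its chain and the initial node. A search can therefore mark a PT chain node only by finding the front, and it then marks the whole path between them. This preserves the claim.

Write $f_t$ for the front at time $t$, when there is one. Say that there is an *advance at $t$* if the next step marks a chain node. An advance marks $f_t$, and it requires the new node to choose a parent at distance at most $k-1$ below $f_t$.

Every node has at most $m$ parents. Hence at most $K:=\sum_{j=0}^km^j$ nodes lie within distance $k$ above any node, counting the node itself. In particular, an advance marks at most $K$ nodes. It suffices to show that there are $o(T)$ advances before time $T$.

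**Counting advances.** Let $W_t(y)$ be the sum of $\mathbf a(d_t(v))$ over all nodes $v$ at distance at most $k-1$ below $y$, including $y$ and regardless of labels. It is nondecreasing in $t$. Each $v$ contributes to at most $K$ of these sums, so (1) gives

$$\sum_yW_T(y)\le KC(T+1). \tag{5}$$

Call an advance at $t$ *heavy* if $W_t(f_t)>\sqrt t$, and *light* otherwise.

Suppose the heavy advances before time $T$ occur at $1\le t_1<\dots<t_n$. Their fronts are distinct, so by (5),

$$\sum_{i=1}^n\sqrt i\ \le\ \sum_{i=1}^nW_{t_i}(f_{t_i})\ \le\ \sum_{i=1}^nW_T(f_{t_i})\ \le\ KC(T+1).$$

Thus $n=O(T^{2/3})$.

Let $A_t$ be the event of a light advance at $t$. A union bound over the parents gives $\mathbf P\{A_t\mid\mathcal H_t\}\le m\sqrt t/Z_t$, which tends to $0$ almost surely. The variables $\mathbf 1_{A_t}-\mathbf P\{A_t\mid\mathcal H_t\}$ are bounded martingale differences. Their averages therefore tend to $0$ almost surely, by the Azuma–Hoeffding inequality and the Borel–Cantelli lemma. So there are $o(T)$ light advances before time $T$.

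Consequently, $(q/2-o(1))T$ chain nodes are PT at time $T$. From some time on this number is positive, so no new chain is started. The first node of the last chain was born CF, and all later nodes of that chain descend from it. ∎

**Remark 2 (An explicit counterexample).** Take $\mathbf a\equiv1$, $b=0$, $M=r=1$, $\epsilon=0$, $q=1/10$, $p=9/10$ and $k=10$. Then $\delta_0=1/4$, and (4) reads $9/40\ge1/5$. So (4) holds, yet an error survives almost surely. The graph here is a tree and each search follows a single path. The example therefore does not depend on whether descendants in Definition 4 are determined in the explored subgraph or, among the visited nodes, in the whole graph.

**Remark 3 (The gap in the earlier proof).** In the proof of [BMMS24, Lemma 8], the drift of each component is multiplied by its total attachment weight. The probability of choosing that component is this weight divided by $Z_t$. With the factor $1/Z_t$ restored, the guaranteed decrease is of order $\Phi_t/Z_t$, as in Lemma 4, while an unrestricted adversary can add order $\Phi_t$. Smoothness puts the two effects on the same scale.
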